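# On explicit stick-breaking for rational stable and Thorin Poisson-Kingman models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Favaro, Lomeli, Nipoti and Teh represented the stick-breaking variables of a σ-stable Poisson-Kingman model, for rational $\sigma\le 1/2$, by ratios which require a new exponentially tilted variable at every step when $\sigma<1/2$. We give a closed formula for every rational $\sigma=u/v\in(0,1)$, in lowest terms, based on $v-u$ Gamma random walks. The total mass affects only the first $u(v-1)$ increments, and the others are independent and identically distributed. Once the initial increments are drawn, the $i$-th weight can be sampled at a cost which does not depend on $i$. We then consider every Lévy density $\rho$ such that $s\rho(s)$ is completely monotone, a class which includes all stable indices. For these models we obtain the stick-breaking variables from a Markov chain in the upper half-plane. This second representation is not in closed form, since each step solves two equations in the Laplace exponent, but it never evaluates the density of the total mass.

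**AMS 2000 subject classifications:** Primary 60G57, 62F15.

**Keywords and phrases:** Bayesian nonparametrics, Gamma random walk, generalized Gamma convolution, Poisson-Kingman model, size-biased permutation, stick-breaking prior.

## 1. Introduction

A stick-breaking representation writes a discrete random probability measure as
$$\tilde P=\sum_{i\ge1}P_i\delta_{Z_i},\qquad P_i=V_i\prod_{j<i}(1-V_j).\tag{1}$$
It is useful for modeling and simulation to the extent that the $V_i$'s are easy to generate. With the weights in size-biased order, they are independent Beta variables for the Dirichlet process (Sethuraman [19]) and for its two parameter extension (Perman et al. [14]). For a general Poisson-Kingman model (Pitman [15]) they are dependent, and their conditional laws involve the density of the total mass, which is rarely elementary.

Favaro et al. [8] studied σ-stable models with $\sigma=u/v<1/2$. They proved that, given the total mass and the previous breaks, $V_i$ has the law of $X_i/(X_i+Y_i)$. Here $Y_i$ is inverse Gamma, and $1/X_i$ is independent of $Y_i$ and is an exponentially tilted power of a product of Beta and Gamma variables. The tilt changes with $i$, so each break needs its own rejection sampler. They treated $\sigma=1/2$ separately, and left open rational $\sigma>1/2$ and irrational $\sigma$.

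For $\sigma=1/2$ a better answer is due to Aldous and Pitman [1]: the reciprocals of the unbroken masses form a random walk with Gamma increments. See Cerquetti [5] for a recent account. For other indices, James [11, 12] found explicit representations under particular laws of the total mass, including that of the normalized generalized Gamma process, but not given its value. Favaro et al. [7] expressed the conditional densities of the $V_i$'s of homogeneous normalized random measures by integrals. Finally, the law of one stable break given the total mass is also the law of an undershoot of a stable subordinator. González Cázares et al. [9] and Chi [6] sample it exactly, by rejection, for every $\sigma$.

In this paper we extend the result of [8] in two directions. In both we attach a latent state to the total mass, so that the conditioning is carried out once and not at each break.

Theorem 2 gives, for every rational $\sigma\in(0,1)$, an algebraic formula for the whole sequence $(V_i)_{i\ge1}$. Apart from a finite initial vector, its inputs are independent Gamma variables with a common shape. This settles the case $u/v>1/2$, removes the repeated tilting for $u/v<1/2$, and reduces to the formula of [1] at $\sigma=1/2$. It also gives the $i$-th weight without generating the preceding ones. Proposition 1 shows that the form used in [8] is impossible for $\sigma>1/2$, and that a product formula like ours requires $\sigma$ to be rational.

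Theorem 3 covers every Poisson-Kingman model whose Lévy density $\rho$ makes $s\rho(s)$ completely monotone. These include all stable models, and also models for which neither the density of the total mass nor a scaling property is available. The price is that each step is defined by two equations, which are scalar and trigonometric in the stable case.

Section 2 fixes the notation. Sections 3 and 4 contain the two representations, Section 5 deals with sampling, and Section 6 lists some open questions. A geometric lemma is proved in the Appendix.

## 2. Poisson-Kingman models

Let $\rho$ be a Lévy density on $(0,\infty)$ with $\int\rho(s)ds=\infty$ and $\int(1\wedge s)\rho(s)ds<\infty$. The sum $T$ of the points of a Poisson process with intensity $\rho$ has a density $f$, and $\mathbb E[\mathrm e^{-\lambda T}]=\mathrm e^{-\psi(\lambda)}$ with $\psi(\lambda)=\int(1-\mathrm e^{-\lambda s})\rho(s)ds$.

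Take $h\ge0$ with $\mathbb E[h(T)]=1$, weight the law of the process by $h(T)$, and divide the points by their sum. Place the resulting masses at independent locations $Z_i$ drawn from a nonatomic distribution $\mathcal P_0$. This defines the Poisson-Kingman model $\tilde P_{\rho,h}$.

Let $T_0$ be the total mass and $(P_i)_{i\ge1}$ the weights in size-biased order. We call $T_i=T_0(1-P_1-\dots-P_i)$ the residual masses. Then $\tilde P_{\rho,h}$ has the form (1), with $V_i=1-T_i/T_{i-1}$ and with $(Z_i)$ independent of $(V_i)$.

**Theorem 1** (Perman et al. [14], Pitman [15]). *The sequence $(T_i)_{i\ge0}$ is a Markov chain with initial density $hf$ and transition density*
$$p(t,s)=\frac{(t-s)\rho(t-s)f(s)}{t\,f(t)},\qquad 0<s<t.\tag{2}$$

For all the models below $f$ has a positive continuous version on $(0,\infty)$, which we use in (2). Conditioning on $T_0=t$ means starting the chain at $t$.

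**Example 1.** For $\sigma\in(0,1)$, the σ-stable model $\tilde P_{\sigma,h}$ has $\rho(s)=\sigma s^{-1-\sigma}/\Gamma(1-\sigma)$ and $\psi(\lambda)=\lambda^\sigma$. We write $f_\sigma$ for $f$, and recall that
$$\mathbb E[T^{-s}]=\frac{\Gamma(1+s/\sigma)}{\Gamma(1+s)},\qquad s>-\sigma.\tag{3}$$
If $h=1$, the ratios $T_i/T_{i-1}$ are independent $\mathrm{Beta}(i\sigma,1-\sigma)$ variables, and $T_k$ has density proportional to $t^{-k\sigma}f_\sigma(t)$. See [14].

**Example 2.** We call $\tilde P_{\rho,h}$ a *Thorin model* if $s\rho(s)$ is completely monotone, that is, if $T$ is a generalized Gamma convolution (Bondesson [4]). Equivalently,
$$s\rho(s)=\int\mathrm e^{-s\xi}\tau(d\xi),\qquad \psi(z)=\int\log(1+z/\xi)\,\tau(d\xi),\tag{4}$$
for a nonzero measure $\tau$ on $(0,\infty)$ with $\int\log(1+1/\xi)\tau(d\xi)<\infty$. The stable case is $\tau(d\xi)=\pi^{-1}\sigma\sin(\pi\sigma)\xi^{\sigma-1}d\xi$, and a point mass gives the Dirichlet process. A multiple of $\delta_1+\dots+\delta_\ell$ gives the generalized Dirichlet process of Regazzini et al. [16]. A multiple of an arcsine law gives the normalized Bessel measure of Argiento et al. [2].

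## 3. A representation of $\frac uv$-stable Poisson-Kingman models

Fix coprime integers $1\le u<v$, and set
$$\sigma=u/v,\qquad m=v-u,\qquad n=u(v-1).$$
Note that $n\ge m$. Given positive variables $(G_N)_{N\ge1}$, define $m$ interleaved walks by
$$S_N=S_{N-m}+G_N,\qquad S_N=0\ \text{ for }N\le0.$$
For $k\ge0$ and $i\ge1$ put
$$R_k=\left(\frac{v^v}{u^u}\,\frac{\prod_{l=1}^{v-1}S_{uk+ul}}{\prod_{j=1}^{u-1}S_{uk+vj}}\right)^{-1/u},\tag{5}$$
$$V_i=1-\left(\prod_{j=0}^{u-1}\frac{S_{ui+vj}}{S_{ui+vj+m}}\right)^{1/u}.\tag{6}$$

Under the *reference law* the $G_N$'s are independent Gamma variables with unit scale and shapes $\min(N,m)/(uv)$. Thus $S_N$ has shape $N/(uv)$. For a single $k$, formula (5) then amounts to a known Beta-Gamma factorization of polynomially tilted stable laws; see Ho et al. [10, (1.8)] and the references given there. What we add is a coupling of these factorizations which reproduces the chain (2). Sénizergues [18] uses products of Gamma walks for a different chain, the Mittag-Leffler chain, when $1/\sigma$ is an integer.

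The variable $R_0$ depends only on the *initial vector* $(G_1,\dots,G_n)$. We write $R_0^{-u}=K(G_1,\dots,G_n)$, where the rational function $K$ is homogeneous of degree $m$. Let $\mathcal D$ be the Dirichlet distribution with parameters $\min(N,m)/(uv)$, $1\le N\le n$, and let $a$ be the sum of these parameters. For $t>0$ and $\mathbf d$ in the simplex, define
$$\gamma_t(\mathbf d)=\big(t^uK(\mathbf d)\big)^{-1/m},\qquad \mathcal D_t(d\mathbf d)\propto\gamma_t(\mathbf d)^a\,\mathrm e^{-\gamma_t(\mathbf d)}\,\mathcal D(d\mathbf d).\tag{7}$$

**Theorem 2.** *Let $\sigma=u/v\in(0,1)$ with $u,v$ coprime. Let $(G_N)_{N>n}$ be independent Gamma variables with shape $m/(uv)$, independent of the initial vector.*

*(i) Suppose that the initial vector has density $h(R_0)$ with respect to its reference law. Then $(R_k)_{k\ge0}$ is distributed as the residual masses of $\tilde P_{\sigma,h}$, and with $V_i$ as in (6),*
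$$\tilde P_{\sigma,h}\stackrel d=\sum_{i\ge1}V_i\prod_{j<i}(1-V_j)\,\delta_{Z_i},$$
*where the $Z_i$'s are independent draws from $\mathcal P_0$, independent of the $G_N$'s.*

*(ii) Fix any $t>0$, and suppose that the initial vector is $\gamma_t(\mathbf D)\mathbf D$ with $\mathbf D\sim\mathcal D_t$. Then $R_0=t$, and the same conclusions hold for the model conditioned on $T_0=t$.*

*Proof.* Set $B_N=S_N/S_{N+m}$ and $W_i=R_i/R_{i-1}$. The product over $l$ in (5) telescopes, and we get
$$W_i^u=\frac{S_{ui}}{S_{u(i+v-1)}}\prod_{j=1}^{u-1}\frac{S_{ui+vj}}{S_{ui+vj-u}}.$$
Now $ui+vj-u=ui+v(j-1)+m$ and $u(i+v-1)=ui+v(u-1)+m$. Hence
$$W_i^u=\prod_{j=0}^{u-1}B_{ui+vj},\tag{8}$$
so that $V_i=1-R_i/R_{i-1}$ identically.

We first take $h=1$, that is, we work under the reference law. Ratios of successive partial sums of independent Gamma variables are independent. Therefore the $B_N$'s are independent, and $B_N\sim\mathrm{Beta}(N/(uv),m/(uv))$. Since $u$ and $v$ are coprime, the integers $ui+vj$ with $i\ge1$ and $0\le j<u$ are distinct. By (8) the $W_i$'s are independent.

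Write $(b)_x=\Gamma(b+x)/\Gamma(b)$. Gauss's multiplication formula reads $(b)_{ux}=u^{ux}\prod_{j=0}^{u-1}((b+j)/u)_x$. Using it with $b=i\sigma$ and with $b=i\sigma+1-\sigma$, we obtain for $x\ge0$
$$\mathbb E[W_i^{ux}]=\prod_{j=0}^{u-1}\frac{\big(\frac{ui+vj}{uv}\big)_x}{\big(\frac{ui+vj+m}{uv}\big)_x}=\frac{(i\sigma)_{ux}}{(i\sigma+1-\sigma)_{ux}}.$$
Thus $W_i\sim\mathrm{Beta}(i\sigma,1-\sigma)$. By Example 1, $(W_i)_{i\ge1}$ has the law of $(T_i/T_{i-1})_{i\ge1}$.

It remains to match the initial terms jointly with the ratios. By the law of large numbers $S_N/N\to1/(uv)$ almost surely, so (5) gives $k^{m/u}R_k\to\sigma$. On the other side, Example 1 and (3) give, for $p=1,2$,
$$\mathbb E[T_k^{-p\sigma}]=\frac{\Gamma(1+k+p)\,\Gamma(1+k\sigma)}{\Gamma(1+k)\,\Gamma(1+(k+p)\sigma)}\sim\big(\sigma^{-\sigma}k^{1-\sigma}\big)^p.$$
Since $m/u=(1-\sigma)/\sigma$, Chebyshev's inequality shows that $k^{m/u}T_k\to\sigma$ in probability. Consequently
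$$R_0=\lim_{k\to\infty}\frac{\sigma k^{-m/u}}{\prod_{i\le k}W_i},\qquad T_0=\lim_{k\to\infty}\frac{\sigma k^{-m/u}}{\prod_{i\le k}(T_i/T_{i-1})}$$
in probability. It follows that $(R_k)_{k\ge0}\stackrel d=(T_k)_{k\ge0}$ when $h=1$.

By Theorem 1, a general $h$ weights this law by $h(R_0)$. The weight depends only on the initial vector, so the later increments keep their law and their independence. This proves (i).

For (ii), write the initial vector under the reference law as $Y\mathbf D$. Here $Y$ is Gamma with shape $a$ and is independent of $\mathbf D\sim\mathcal D$. By homogeneity $Y=\gamma_{R_0}(\mathbf D)$, so $(\mathbf D,R_0)$ has law
$$\frac{u}{m\,\Gamma(a)\,t}\,\gamma_t(\mathbf d)^a\mathrm e^{-\gamma_t(\mathbf d)}\,\mathcal D(d\mathbf d)\,dt.\tag{9}$$
Together with (i), this gives (ii) for almost every $t$. For each $k$, the law of $(V_1,\dots,V_k)$ in the construction is weakly continuous in $t$, by dominated convergence. The corresponding law under (2) is continuous in $t$ by Scheffé's lemma. Hence they agree for every $t$. □

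**Example 3.** For $\sigma=1/2$ we find $R_k=1/(4S_{k+1})$, with $S_1=1/(4t)$ and increments of shape $1/2$. This is the representation of [1]. For $\sigma=1/3$ the increments have shape $2/3$, and
$$R_k=\frac1{27S_{k+1}S_{k+2}},\qquad V_i=\frac{G_{i+2}}{S_{i+2}}.$$
For $\sigma=2/3$, which is outside the range of [8], there is a single walk with increments of shape $1/6$, and
$$V_i=1-\sqrt{\frac{S_{2i}\,S_{2i+3}}{S_{2i+1}\,S_{2i+4}}}.$$

The first part of the next result confirms a suspicion expressed at the end of Section 3 of [8]. The second shows that (5) has no analogue for irrational $\sigma$. Indeed, under the reference law any finite monomial in the $S_N$'s is a product of powers of independent Beta and Gamma variables.

**Proposition 1.** *Consider a σ-stable model.*

*(i) If $\sigma>1/2$, there is no $t>0$ for which $V_1$ given $T_0=t$ has the law of $X/(X+Y)$, with $X>0$ and $Y$ inverse Gamma and independent of $X$.*

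*(ii) If $\sigma$ is irrational, $f_\sigma$ is not the density of a constant times a finite product of real powers of independent Beta and Gamma variables.*

*Proof.* (i) Choose $c>0$ with $\mathbb P[X>c]>0$. Since $1/Y$ is Gamma, there is a constant $C$ such that
$$\mathbb P[X/Y>r]\ge\mathbb P[X>c]\,\mathbb P[1/Y>r/c]\ge\mathrm e^{-Cr}$$
for large $r$. On the other hand, $V_1/(1-V_1)>r$ means $T_1<t/(1+r)$. By (2), for $r\ge1$ this event has probability at most a constant times $\mathbb P[T\le t/(1+r)]$. Moreover
$$\mathbb P[T\le\epsilon]\le\inf_{\lambda>0}\mathrm e^{\lambda\epsilon-\lambda^\sigma}=\exp\{-c_\sigma\epsilon^{-\sigma/(1-\sigma)}\},\qquad c_\sigma>0.$$
As $\sigma/(1-\sigma)>1$, the two bounds are incompatible.

(ii) Otherwise the meromorphic function (3) equals $c_1c_2^s$ times finitely many factors of the form $\Gamma(b+\alpha s)$ or $\Gamma(b+\alpha s)/\Gamma(b'+\alpha s)$, with $b,b'>0$ and $\alpha\neq0$. Factors with $\alpha<0$ have no zeros or poles on $(-\infty,0)$.

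Let $A$ consist of the negative integers and of the poles of all the Gamma functions above, in numerators or denominators, which have rational $\alpha>0$. This is a finite union of arithmetic progressions with rational steps. A progression with irrational step meets it in a finite set.

Count poles minus zeros in $A\cap(-r,0)$ as $r\to\infty$. For (3) the count is $-r+O(1)$, because $\sigma$ is irrational. Each quotient contributes $O(1)$, and each single Gamma factor contributes a nonnegative number. This is a contradiction. □

## 4. A representation of Thorin Poisson-Kingman models

Assume (4), and let $|\tau|\in(0,\infty]$ be the total mass of $\tau$. The function $\psi$ is analytic on the upper half-plane $\mathbb H$. For $z=x+\mathrm iy\in\mathbb H$, define real numbers $\mathsf T(z)$ and $\mathsf E(z)$ by
$$\psi(z)=\mathsf E(z)+\mathsf T(z)\,z.\tag{10}$$
For $\xi\ge0$ set
$$\theta_\xi(z)=\arg(z+\xi)\in(0,\pi),\qquad \mathsf H_\xi(z)=\mathsf E(z)-\xi\,\mathsf T(z).$$
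Taking imaginary parts in (10) gives
$$y\,\mathsf T(z)=\operatorname{Im}\psi(z)=\int\theta_\xi(z)\,\tau(d\xi).\tag{11}$$

The level set $C_t=\{z:\mathsf T(z)=t\}$ is the steepest descent contour for the inversion integral of $\mathrm e^{tz-\psi(z)}$. In the stable case it underlies the formulas of Zolotarev [20] and Kanter [13], and similar curves appear in Biane's work on free convolution [3]. We use a point of $C_t$ as the latent state attached to a residual mass $t$.

**Lemma 1.** *(a) For each $t>0$, $C_t$ is a smooth curve $z(t,y)$, parameterized by its imaginary part $y\in(0,y_t)$, where $y_t=\pi|\tau|/t$. Along it $\mathsf E$ is nonnegative and increases strictly to $+\infty$. The function*
$$g(t)=\int_0^{y_t}\mathrm e^{-\mathsf E(z(t,y))}\,dy$$
*is finite, positive and continuous.*

*(b) For $\xi\ge0$, $\mathsf H_\xi$ increases strictly to $+\infty$ along every ray of $\mathbb H$ issuing from $-\xi$. The map $\Phi_\xi=(\theta_\xi,\mathsf H_\xi)$ is a diffeomorphism of $\mathbb H$ onto an open subset of $(0,\pi)\times\mathbb R$. The map $(t,y)\mapsto\Phi_\xi(z(t,y))$ preserves Lebesgue measure.*

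*(c) If $\tau((0,\xi])>0$, then for every $t>0$*
$$\Phi_\xi\big(\{z:\mathsf T(z)<t\}\big)=\big\{(\vartheta,\mathsf H_\xi(z^*)):\ z^*\in C_t,\ 0<\vartheta<\theta_\xi(z^*)\big\}.$$

Let $\Lambda_t$ be the law on $C_t$ under which $y$ has density $\mathrm e^{-\mathsf E(z(t,y))}/g(t)$. Take independent standard exponential variables $\varepsilon_i$ and uniform variables $U_i$ on $(0,1)$. Given $z_{i-1}\in\mathbb H$, define $z_i$ as follows.

1. Let $z_i^*$ be the point with $\mathsf T(z_i^*)=\mathsf T(z_{i-1})$ and $\mathsf E(z_i^*)=\mathsf E(z_{i-1})+\varepsilon_i$.
2. Draw $\xi_i$ from $\theta_\xi(z_i^*)\,\tau(d\xi)/\operatorname{Im}\psi(z_i^*)$.
3. Let $z_i$ be the point with $\theta_{\xi_i}(z_i)=U_i\,\theta_{\xi_i}(z_i^*)$ and $\mathsf H_{\xi_i}(z_i)=\mathsf H_{\xi_i}(z_i^*)$.

The law in step 2 is a probability by (11), and $\tau((0,\xi_i])>0$ almost surely. By Lemma 1, the points in steps 1 and 3 exist and are unique.

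**Theorem 3.** *Let $\rho$ satisfy (4). For every $t>0$, if $z_0\sim\Lambda_t$ then $(\mathsf T(z_i))_{i\ge0}$ is the Markov chain (2) started at $t$. Consequently, for every $h$, if $T_0$ has density $hf$ and $z_0\sim\Lambda_{T_0}$ given $T_0$, then*
$$\tilde P_{\rho,h}\stackrel d=\sum_{i\ge1}V_i\prod_{j<i}(1-V_j)\,\delta_{Z_i},\qquad V_i=1-\frac{\mathsf T(z_i)}{\mathsf T(z_{i-1})},$$
*where the $Z_i$'s are independent draws from $\mathcal P_0$, independent of $(z_i)_{i\ge0}$.*

*Proof.* Let $z_0\sim\Lambda_t$, and denote by $y(e)$ the height of the point of $C_t$ at which $\mathsf E=e$. The density of $\mathsf E(z_1^*)$ at $e$ is
$$\frac1{g(t)}\int_0^{y(e)}\mathrm e^{-\mathsf E(z(t,y))}\,\mathrm e^{-(e-\mathsf E(z(t,y)))}\,dy=\frac{y(e)\,\mathrm e^{-e}}{g(t)}.$$
By (11), the normalizing constant in step 2 is $t\,y(e)$. Hence the triple $(\mathsf E(z_1^*),\xi_1,U_1\theta_{\xi_1}(z_1^*))$ has law
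$$\frac{\mathrm e^{-e}}{t\,g(t)}\,de\,\tau(d\xi)\,d\vartheta\qquad\text{on }\ 0<\vartheta<\theta_\xi\big(z(t,y(e))\big).$$

Fix $\xi$. Step 3 says that $\Phi_\xi(z_1)=(\vartheta,e-\xi t)$. Write $z_1=z(s,y)$. By Lemma 1(c), $(s,y)$ ranges exactly over $0<s<t$, $0<y<y_s$. By Lemma 1(b), $d\vartheta\,de=ds\,dy$. Moreover $e=\mathsf E(z_1)+\xi(t-s)$. Therefore $(\xi_1,s,y)$ has law
$$\frac{\mathrm e^{-\xi(t-s)}\,\mathrm e^{-\mathsf E(z(s,y))}}{t\,g(t)}\,\tau(d\xi)\,ds\,dy.$$
Integrating out $\xi$ with (4), we obtain
$$\mathbb P[\mathsf T(z_1)\in ds,\ z_1\in dz]=\frac{(t-s)\rho(t-s)g(s)}{t\,g(t)}\,ds\;\Lambda_s(dz),\qquad 0<s<t.\tag{12}$$

We now identify $g$. Lemma 1(b) with $\xi=0$, together with $\mathsf E\ge0$, gives
$$\int_0^\infty g(t)\,dt\le\int_0^\pi\!\!\int_0^\infty\mathrm e^{-e}\,de\,d\vartheta=\pi.$$
Since (12) has total mass one,
$$t\,g(t)=\int_0^t(t-s)\rho(t-s)g(s)\,ds\qquad\text{for all }t>0.$$
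The Laplace transform $\hat g$ therefore satisfies $-\hat g'=\psi'\hat g$, and so it is a positive multiple of $\mathrm e^{-\psi}$. Thus $g$ is proportional to a positive continuous version of $f$, and the fraction in (12) is $p(t,s)$.

Finally we iterate (12), as in the criterion of Rogers and Pitman [17]. By induction, given $\mathsf T(z_0),\dots,\mathsf T(z_i)$, the point $z_i$ has law $\Lambda_{\mathsf T(z_i)}$, and $\mathsf T(z_{i+1})$ has density $p(\mathsf T(z_i),\cdot)$. The last assertion follows from Theorem 1. □

Only the Laplace exponent and the Thorin measure enter steps 1–3. We next write them out for an arbitrary stable index. Define Zolotarev's function
$$A(\varphi)=\left(\frac{\sin\sigma\varphi}{\sin\varphi}\right)^{\sigma/(1-\sigma)}\frac{\sin(1-\sigma)\varphi}{\sin\varphi},\qquad 0<\varphi<\pi,$$
which increases to $+\infty$. From a pair $(t,\varphi)$ we construct a pair $(t',\varphi')$ as follows, with $\varepsilon$ standard exponential and $U$ uniform.

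1. Solve $A(\omega)=A(\varphi)+\varepsilon\,t^{\sigma/(1-\sigma)}$ for $\omega\in(0,\pi)$.
2. Draw $X>0$ with density proportional to $x^\sigma/(1+2x\cos\omega+x^2)$. Set $\vartheta=\arg(X+\mathrm e^{\mathrm i\omega})$ and $\eta=XU^{1/\sigma}$.
3. With $Q=\eta\sin\vartheta/\sin(\varphi'-\vartheta)$, find the unique $\varphi'\in(\vartheta,\pi)$ such that
$$Q^\sigma\,\frac{\sin(\vartheta-\sigma\varphi')}{\sin\vartheta}=\frac{\sin(1-\sigma)\omega-\eta\sin\sigma\omega}{\sin\omega}.$$
Then set $t'=t(1-V)$, where
$$V=1-Q^{\sigma-1}\,\frac{\sin\sigma\varphi'\,\sin\omega}{\sin\varphi'\,\sin\sigma\omega}.$$

**Corollary 1.** *Let $\sigma\in(0,1)$ and $t>0$. Start from $(t,\varphi_0)$, where $\varphi_0$ has density proportional to $A(\varphi)\exp\{-A(\varphi)t^{-\sigma/(1-\sigma)}\}$ on $(0,\pi)$. The successive values of $V$ are distributed as the stick-breaking variables of $\tilde P_{\sigma,h}$ given $T_0=t$.*

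*Proof.* For $\psi(z)=z^\sigma$ and $z=r\mathrm e^{\mathrm i\varphi}$,
$$\mathsf T=r^{\sigma-1}\frac{\sin\sigma\varphi}{\sin\varphi},\qquad \mathsf E=r^\sigma\frac{\sin(1-\sigma)\varphi}{\sin\varphi}=A(\varphi)\,\mathsf T^{-\sigma/(1-\sigma)}.$$
This gives step 1, with $z^*=r^*\mathrm e^{\mathrm i\omega}$. Lemma 1(b) with $\xi=0$ shows that $dy$ is proportional to $A(\varphi)d\varphi$ along $C_t$, which identifies $\Lambda_t$.

In the general construction write $\xi=r^*\eta$, and let $\vartheta$ be the new value of $\theta_\xi$. The pair $(\eta,\vartheta)$ has density proportional to $\eta^{\sigma-1}$ on $0<\vartheta<\arg(\eta+\mathrm e^{\mathrm i\omega})$. Substitute $\vartheta=\arg(X+\mathrm e^{\mathrm i\omega})$. The constraint becomes $\eta<X$, and $|d\vartheta|=\sin\omega\,dX/(1+2X\cos\omega+X^2)$. This gives step 2.

The point with argument $\varphi'$ on the ray of angle $\vartheta$ from $-\xi$ has modulus $r^*Q$. At that point $\mathsf H_\xi=(r^*Q)^\sigma\sin(\vartheta-\sigma\varphi')/\sin\vartheta$. Equating this with $\mathsf E(z^*)-\xi t$ gives the equation in step 3, and the formula for $V$ follows from that for $\mathsf T$. □

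## 5. Exact sampling of the stick-breaking variables

In Theorem 2(ii) the only nonstandard draw is from $\mathcal D_t$, and it is made once. One can propose $\mathbf D\sim\mathcal D$ and accept it with probability $(\gamma/a)^a\mathrm e^{a-\gamma}$, where $\gamma=\gamma_t(\mathbf D)$. By (9) the acceptance rate is
$$\frac mu\,\Gamma(a)\,(\mathrm e/a)^a\,t f_\sigma(t).$$
This simple scheme is exact, although it is slow when $t$ is far in either tail. After this draw, no further tilting or acceptance step is needed beyond the generation of Gamma variables. In addition, any number of breaks can be skipped.

**Corollary 2.** *In the setting of Theorem 2, suppose that the initial vector is given. For every $i\ge1$, the weight $P_i$ and the remainder $1-P_1-\dots-P_i$ can be sampled jointly and exactly from at most $2u+v-2$ independent Gamma variables.*

*Proof.* The two quantities are $(R_{i-1}-R_i)/R_0$ and $R_i/R_0$. By (5), $R_{i-1}$ and $R_i$ together involve at most $v+2(u-1)$ of the $S_N$'s. If $n-m<N'<N$ and $N\equiv N'$ modulo $m$, then $S_N-S_{N'}$ is Gamma with shape $(N-N')/(uv)$. Such increments over disjoint stretches are independent of each other and of the initial vector. So each required value costs at most one Gamma variable. □

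In particular, for rational $\sigma$ the mass lost by truncating (1) at level $i$ can be simulated at a cost independent of $i$. A method which generates one break at a time needs $i$ steps for this.

In Corollary 1, the variable $X$ can also be built from Gamma variables. Expanding
$$\frac{x^\sigma}{1+2x\cos\omega+x^2}=\sum_{l\ge0}\big(4\sin^2(\omega/2)\big)^l\frac{x^{l+\sigma}}{(1+x)^{2l+2}}$$
shows that $X$ is a ratio of two conditionally independent Gamma variables with shapes $L+1+\sigma$ and $L+1-\sigma$, where
$$\mathbb P[L=l]=\frac{\sigma\sin\omega}{\sin\sigma\omega}\,\frac{(1+\sigma)_l(1-\sigma)_l}{(3/2)_l\,l!}\,\sin^{2l}(\omega/2),\qquad l\ge0.$$
The normalization follows from ${}_2F_1(1+\sigma,1-\sigma;3/2;\sin^2(\omega/2))=\sin\sigma\omega/(\sigma\sin\omega)$. The equations in steps 1 and 3 are monotone in their unknowns. In practice they must be solved numerically, and we make no claim about the cost of doing so.

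## 6. Discussion

Theorem 2 extends the representation of [8] to all rational indices, and replaces its infinite sequence of tilted draws by a single one. Theorem 3 extends the scope to all Thorin models, and hence to all stable indices, with an implicit recursion in place of a formula. Both hold for every $h$ and for every value of the total mass.

Two questions remain. Proposition 1(ii) excludes finite Beta-Gamma products for irrational $\sigma$, but it does not exclude closed forms of another kind. Also, the proof of Theorem 3 uses the inequality $\operatorname{Im}\psi'<0$ on $\mathbb H$, which characterizes the Thorin class. We do not know whether a comparably simple recursion exists for every completely monotone Lévy density.

## Appendix

*Proof of Lemma 1.* For $z=x+\mathrm iy\in\mathbb H$ put
$$\kappa=-\operatorname{Im}\psi'(z)=y\int\frac{\tau(d\eta)}{|z+\eta|^2}>0,\qquad w=\psi'(z)-\mathsf T(z).$$
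Then $w\ne0$ and $\operatorname{Im}(1/w)=\kappa/|w|^2$. Differentiating (10) gives, for every $\xi\ge0$,
$$w\,dz=d\mathsf H_\xi+(z+\xi)\,d\mathsf T.\tag{A.1}$$

(a) For fixed $y$ we have $\partial_x\mathsf T=-\kappa/y<0$. By (11), $y\mathsf T$ tends to $\pi|\tau|$ as $x\to-\infty$, by monotone convergence, and to $0$ as $x\to+\infty$, by dominated convergence. Hence $z\mapsto(\mathsf T(z),y)$ is a diffeomorphism of $\mathbb H$ onto $\{(t,y):t>0,\ 0<y<y_t\}$, and its Jacobian has modulus $\kappa/y$. Along $C_t$, (A.1) gives $dz=d\mathsf E/w$. Thus $dy=\kappa|w|^{-2}d\mathsf E$, and $\mathsf E$ is strictly increasing in $y$.

Put $q_\xi=\xi\theta_\xi/y$. Substituting $|z+\xi|=y/\sin\theta_\xi$ and $x=y\cot\theta_\xi-\xi$ in $\mathsf E=\operatorname{Re}\psi-x\mathsf T$, we find
$$\mathsf E(z)=\int\Big[(q_\xi-1-\log q_\xi)+\Big(1-\theta_\xi\cot\theta_\xi+\log\frac{\theta_\xi}{\sin\theta_\xi}\Big)\Big]\tau(d\xi).\tag{A.2}$$
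Both terms in the integrand are nonnegative, so $\mathsf E\ge0$. Since $q_\xi\le\pi M/y$ for $\xi\le M$, we also have
$$\mathsf E(z)\ge\tau((0,M])\,\log\frac{y}{\mathrm e\pi M}\qquad\text{for all }M>0.\tag{A.3}$$

Suppose that $|\tau|=\infty$, and choose $M$ with $\tau((0,M])\ge2$. By (A.3), $\mathsf E\to\infty$ as $y\to\infty$, and $\mathrm e^{-\mathsf E}\le\min\{1,(\mathrm e\pi M/y)^2\}$.

Suppose that $|\tau|<\infty$. Along $C_t$ we have $\int(\pi-\theta_\xi)\tau(d\xi)=t(y_t-y)$, which tends to $0$ as $y\uparrow y_t$. This forces $x\to-\infty$, and therefore
$$\theta_\xi(z(t,y))\to\pi\quad\text{as }y\uparrow y_t,\ \text{ for every }\xi\ge0.\tag{A.4}$$
Then $\mathsf E\to\infty$ by (A.2) and Fatou's lemma. In this case the integrand of $g$ is at most one, and $y_t$ is finite and continuous in $t$.

In both cases $g$ is finite and positive, and it is continuous by dominated convergence.

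(b) On the ray $z=-\xi+r\mathrm e^{\mathrm i\vartheta}$ we have
$$\mathsf H_\xi=\operatorname{Re}\psi-\cot\vartheta\,\operatorname{Im}\psi=-\frac{\operatorname{Im}(\mathrm e^{-\mathrm i\vartheta}\psi)}{\sin\vartheta}.$$
Hence
$$\partial_r\mathsf H_\xi=\frac\kappa{\sin\vartheta}=r\int\frac{\tau(d\eta)}{|z+\eta|^2}.$$
This is positive, and it is at least a positive multiple of $1/r$ for large $r$. So $\mathsf H_\xi$ increases strictly to $+\infty$ along the ray, and $\Phi_\xi$ is injective. The Jacobian of $\Phi_\xi$ with respect to $(x,y)$ has modulus $\kappa/(r\sin\vartheta)=\kappa/y$. This equals the modulus found in (a), which proves (b).

(c) We drop the subscript $\xi$. Since $\theta_\eta\ge\theta_\xi$ for $\eta\le\xi$, (11) gives $\theta(z(t,y))\,\tau((0,\xi])\le ty$. Thus
$$\theta(z(t,y))\to0\quad\text{as }y\downarrow0.\tag{A.5}$$

Let $z^*\in C_t$ and $0<\vartheta<\theta(z^*)$. By (A.5), the part of $C_t$ below $z^*$ meets the ray of angle $\vartheta$. By (a), $\mathsf H<\mathsf H(z^*)$ at the meeting point. By (b), the ray therefore contains exactly one point $\zeta(\vartheta)$ with $\mathsf H=\mathsf H(z^*)$. The curve $\zeta$ is smooth on $(0,\theta(z^*)]$ and ends at $z^*$. Along it (A.1) reads $d\log(z+\xi)=d\mathsf T/w$, whose imaginary part is
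$$d\vartheta=\kappa|w|^{-2}\,d\mathsf T.$$
Hence $\mathsf T(\zeta(\vartheta))<t$. This proves that the right side in (c) is contained in the left side.

Conversely, let $\mathsf T(z')<t$ and $y'=\operatorname{Im}z'$. If $y'<y_t$, then $z(t,y')$ lies to the left of $z'$, so its angle exceeds $\theta(z')$. If $y'\ge y_t$, then (A.4) applies. In either case (A.5) shows that $C_t$ meets the ray through $z'$ at a height below $y'$. There $\mathsf H<\mathsf H(z')$, by (b). By (a), some $z^*\in C_t$ then satisfies $\mathsf H(z^*)=\mathsf H(z')$.

We cannot have $\theta(z^*)=\theta(z')$, because $\Phi$ is injective and $z^*\neq z'$. If $\theta(z^*)<\theta(z')$, the previous argument applied to $z'$ would give $t=\mathsf T(z^*)<\mathsf T(z')$, which is false. Hence $\theta(z')<\theta(z^*)$, and $\Phi(z')$ belongs to the right side in (c). □
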